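# Shortest transform embeddings of symmetric Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boman and Koltracht multiply by a symmetric Toeplitz matrix by embedding it in a larger matrix that is diagonalized by the discrete sine transform. We ask whether another transform, fast or not, allows a smaller embedding. For order $n\ge2$ and half-bandwidth $b\le n-1$ the least possible order is $\min\{n+2\lfloor b/2\rfloor,\,2n-2\}$. For odd $b\ge3$ the sine transform gives the only shortest algorithm exactly when $n\ge b+3$. Our main result concerns $d$-level matrices that are symmetric in each level. Put $p_i=\lfloor b_i/2\rfloor$ and $m_i=\lfloor n_i/2\rfloor$. If $\prod(1+p_i/m_i)\le2-2/\min m_i$, then the tensor rank of the matrix–vector product is $\prod(n_i+2p_i)$, the order of the sine embedding. If the inequality is strict and every $b_i$ is odd, no other bilinear algorithm attains this rank. The right-hand side of the hypothesis cannot be replaced by $2$.

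**Key words.** Toeplitz matrix, fast sine transform, embedding, tensor rank, multilevel matrix

**AMS subject classifications.** 15B05, 15A69, 65T50, 68Q17

## 0. Introduction

An iterative solver for a Toeplitz system needs the product of the matrix with a vector at every step. This product is usually obtained by padding the vector with zeros and applying a larger circulant. In [4, §3], Boman and Koltracht replaced the circulant by a matrix diagonalized by the discrete sine transform $S_1$. For a full symmetric Toeplitz matrix of order $n$, their embedding has order $2n-2$ if $n$ is even and $2n-1$ if $n$ is odd. The sine algebra was used for band matrices by Bini and Capovani [2], and other trigonometric transforms serve similar purposes; see [6] and [11].

These constructions suggest two questions.

*Question 1.* Does any transform allow a smaller embedding?

*Question 2.* If not, which transforms do equally well?

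Both are questions about tensor rank. The ranks of the full, triangular and banded Toeplitz classes were studied by Bini and Capovani [3]; see also [1]. Ye and Lim [14] treated further classes, including full multilevel Toeplitz matrices, for which the rank equals the dimension of the class. In our problem the rank is usually larger than both this dimension and the order of the matrix.

Lower bounds of that kind come from Strassen's commutator inequality [13] and from the Koszul flattenings of Landsberg and Ottaviani [9]. Nie and Ye [12] used the latter to find the rank of generic third-order Hankel tensors. Li [10] proves additivity theorems for Hankel tensors and reports an exact rank formula due to Holden. These results on Hankel tensors concern polynomials in one variable, which corresponds to one Toeplitz level. Uniqueness criteria for ranks exceeding the dimensions were given by Koiran [7] and by Kothari, Moitra, and Wein [8], who verify them for generic components.

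In this paper we answer Question 1 for any number of levels, provided that the padding enlarges the matrix by a factor somewhat less than two (condition (6) below). With strict inequality in (6) and odd half-bandwidths, we also show that the sine algorithm is the only shortest one. We know of no earlier determination of these multilevel ranks. For one level we find the least order for every bandwidth and the exact range of uniqueness for odd $b\ge3$. For even $b\ge2$ and $n\ge b+6$, we describe all shortest embeddings that send the identity to a nonsingular matrix.

The one-level length formula is an application of the method of [9]. We have not had access to the full texts of [1] and [3], and claim no priority for its banded case. The main contributions are the multilevel theorem and the uniqueness results.

Section 1 fixes the notation and recalls the sine embedding. Section 2 proves a general lower bound, and §3 applies it to multilevel matrices. One-level matrices are treated in §4, and examples are given in §5. The Appendix applies the same bound to circulant embeddings and Gaussian quadrature.

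## 1. Embeddings and schemes

We work over $\mathbb C$, so the lower bounds also hold over $\mathbb R$. Following [4], a matrix $M$ is *$T$-diagonal* if $T^{-1}MT$ is diagonal.

DEFINITION 1. *A nonsingular matrix $T$ embeds a linear space $\mathcal S$ of matrices if every $A\in\mathcal S$ is the principal submatrix, on a fixed set of indices, of a $T$-diagonal matrix $\hat A$.*

DEFINITION 2. *A scheme of length $r$ for $\mathcal S$ is an identity*
$$h^TAg=\sum_{j=1}^r\lambda_j(A)\,u_j(g)\,v_j(h)\qquad\text{for all }A\in\mathcal S\text{ and all }g,h,\tag{1}$$
*where $\lambda_j,u_j,v_j$ are linear functionals. Two schemes are the same if their terms agree, up to order, as trilinear forms. The least length of a scheme is the rank of $\mathcal S$.*

In Definition 1 we may take $\hat A$ linear in $A$. An embedding of order $r$ then gives a scheme of length $r$. The $\lambda_j(A)$ are the eigenvalues of $\hat A$, and $v_j$ and $u_j$ are the truncated columns of $T$ and rows of $T^{-1}$. Thus a lower bound for the rank applies to every transform.

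Let $n=(n_1,\dots,n_d)$ and $b=(b_1,\dots,b_d)$, with $n_i\ge2$ and $0\le b_i<n_i$. Denote by $\mathcal S(n,b)$ the space of $d$-level matrices with entries $a_{|k_1-l_1|,\dots,|k_d-l_d|}$, where $a_\alpha=0$ unless every $\alpha_i\le b_i$. Put
$$p_i=\lfloor b_i/2\rfloor,\qquad N_i=n_i+2p_i,\qquad N=N_1\cdots N_d.$$
Let $\mathcal P_b$ be the space of polynomials of degree at most $b_i$ in each variable $x_i$.

First let $d=1$. Identify $g\in\mathbb C^n$ with $\sum_kg_kz^{k-(n+1)/2}$, and call the resulting space $E_n$. The inclusion $E_n\subset E_{n+2}$ pads a vector with one zero at each end. Write $\langle g,h\rangle=\sum g_kh_k$ and $x=z+z^{-1}$. Then $\langle xg,h\rangle=\langle g,xh\rangle$, and the members of $\mathcal S(n,b)$ are the matrices of the forms
$$\langle Fg,h\rangle,\qquad F\in\mathcal P_b .$$
We therefore write $\lambda_j(F)$ for $\lambda_j(A)$.

Separating symmetric from skew-symmetric vectors gives the orthogonal splitting
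$$E_n=\phi_+\mathcal P_{m_+-1}\oplus\phi_-\mathcal P_{m_--1},\qquad m_+=\lceil n/2\rceil,\quad m_-=\lfloor n/2\rfloor.\tag{2}$$
Here $\phi_+=1$, $\phi_-=z-z^{-1}$ for odd $n$, and $\phi_\pm=z^{1/2}\pm z^{-1/2}$ for even $n$. On the two summands,
$$\langle\phi_\pm g,\phi_\pm h\rangle=L_\pm(gh),\qquad L_\pm(F)=\frac1{2\pi}\int_0^{2\pi}F(2\cos s)\,|\phi_\pm(e^{is})|^2\,ds.$$
For $d$ levels we take tensor products of these spaces and forms.

Let $\zeta$ be the tridiagonal matrix with zero diagonal and ones beside it. It has simple eigenvalues in $(-2,2)$, and its eigenvectors are the columns of $S_1$. Let $Z_i=I\otimes\cdots\otimes\zeta\otimes\cdots\otimes I$, where the factors have orders $N_1,\dots,N_d$ and $\zeta$ is in position $i$. The following is the banded, multilevel form of the embedding in [4].

LEMMA 1.1. *The transform $S_1\otimes\cdots\otimes S_1$ of order $N$ embeds $\mathcal S(n,b)$, with $\hat A=F(Z_1,\dots,Z_d)$.*

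*Proof.* It suffices to take $d=1$ and $F=x^k$ with $k\le2p+1$. The entries of $\zeta^k$ count walks of length $k$ in $\{1,\dots,N\}$, while those of $A$ count walks in $\mathbb Z$. A walk that begins and ends in $\{p+1,\dots,p+n\}$ needs at least $2p+2$ steps to leave $\{1,\dots,N\}$ and return. Hence the central block of $\zeta^k$ is $A$. □

We call the resulting scheme the *sine scheme*.

## 2. A lower bound

The argument uses only the polynomial structure in (2), so we give it in that generality. For each level $i$, fix integers $p_i\ge0$ and $m_{i1},\dots,m_{ic_i}\ge m_i\ge2$. In the variable $x_i$, let
$$E^{(i)}=\bigoplus_{\sigma=1}^{c_i}\mathcal P_{m_{i\sigma}-1},\qquad\hat E^{(i)}=\bigoplus_{\sigma=1}^{c_i}\mathcal P_{m_{i\sigma}+p_i-1}.$$
Put $E=\bigotimes E^{(i)}$, $\hat E=\bigotimes\hat E^{(i)}$, and $N=\dim\hat E$. Multiplication is a surjection $\pi:\mathcal P_p\otimes E\to\hat E$. Define
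$$\kappa=\prod_{i=1}^d\Big(1+\frac{p_i}{m_i}\Big),\qquad\theta=1-\frac1{\min_im_i}.$$

The idea is to substitute a product $ff'$ for $F$ in (1). The left side becomes a bilinear form of rank $N$. If every form $\lambda_j(ff')$ had rank one, $r\ge N$ would follow at once. The next lemma, a count of leading terms, will show that nothing is gained from forms of higher rank.

LEMMA 2.1. *Let $W\subset E$ have codimension $w$. Let $u_j\in W^*$, $j\in J$, be such that any $s$ of them span a space of dimension at least $s/\kappa$. Let $I_j\subset\mathcal P_p^*$ be subspaces of dimensions $\rho_j$. Denote by $\mathcal M$ the span of the following functionals on $\mathcal P_p\otimes W$:*
$$\ell\circ\pi\quad(\ell\in\hat E^*),\qquad\varphi\otimes u_j\quad(j\in J,\ \varphi\in I_j).$$
*Then*
$$\dim\mathcal M\ge N-\kappa w+\frac\theta\kappa\,e,\qquad\text{where }e=\sum_{j\in J}\max\{\rho_j-1,0\}.$$

*Proof.* For $t\in\mathbb C^d$ use the basis
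$$f_\alpha=\prod_i(x_i-t_i)^{p_i-\alpha_i},\qquad0\le\alpha_i\le p_i,$$
of $\mathcal P_p$, and order the indices $\alpha$ lexicographically. A functional $\omega\in\mathcal M$ has components $\omega_\alpha=\omega(f_\alpha\otimes\cdot)\in W^*$. Let $\mathcal M_\alpha$ consist of the components $\omega_\alpha$ of those $\omega\in\mathcal M$ for which $\omega_\beta=0$ whenever $\beta<\alpha$. By block elimination, $\dim\mathcal M=\sum_\alpha\dim\mathcal M_\alpha$. We exhibit two families of elements of $\mathcal M_\alpha$.

Let $J_\alpha$ be the set of $j$ for which some $\varphi\in I_j$ vanishes on all $f_\beta$ with $\beta<\alpha$, but not on $f_\alpha$. Then $u_j\in\mathcal M_\alpha$ for $j\in J_\alpha$. Each $j$ lies in exactly $\rho_j$ of these sets, so
$$\sum_{\alpha\ne0}|J_\alpha|\ge e.$$

Next let $V_\alpha(t)\subset E^*$ be the tensor product of the following spaces. If $\alpha_i=0$, the $i$th factor is all of $(E^{(i)})^*$. If $\alpha_i>0$, it is spanned by the $c_i$ functionals that evaluate one component at $t_i$. Thus
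$$\sum_\alpha\dim V_\alpha(t)=\prod_i(\dim E^{(i)}+p_ic_i)=N.$$

We claim that $V_\alpha(t)$, restricted to $W$, lies in $\mathcal M_\alpha$. Take a spanning element $y=\bigotimes y_i$. If $\alpha_i=0$, choose $\ell_i\in(\hat E^{(i)})^*$ with $\ell_i((x_i-t_i)^{p_i}g)=y_i(g)$. If $\alpha_i>0$, let $\ell_i$ be the Taylor coefficient of $(x_i-t_i)^{p_i-\alpha_i}$ in the component that $y_i$ evaluates. Then $\ell=\bigotimes\ell_i$ satisfies $\ell(f_\alpha g)=y(g)$. If $\beta<\alpha$, then $\beta_i<\alpha_i$ for some $i$, and so $\ell(f_\beta g)=0$. This proves the claim.

The sets $J_\alpha$ are determined by ranks of matrices whose entries are polynomials in $t$. They are therefore constant off the zero set of a nonzero polynomial. Choose a grid $G=G_1\times\cdots\times G_d$, with $|G_i|=m_i$, that avoids this zero set.

Let $U_\alpha\subset E^*$ consist of the functionals whose restrictions to $W$ lie in the span of $\{u_j:j\in J_\alpha\}$. Write $\dim U_\alpha=w+k_\alpha$. By hypothesis $k_\alpha\ge|J_\alpha|/\kappa$. For $t\in G$ the two families give
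$$\dim\mathcal M_\alpha\ge\dim(V_\alpha(t)+U_\alpha)-w=\dim V_\alpha(t)+k_\alpha-\dim(V_\alpha(t)\cap U_\alpha).\tag{3}$$

Put $\delta_\alpha=\prod_{i:\alpha_i>0}m_i^{-1}$. As $t$ runs through $G$, the space $V_\alpha(t)$ takes $1/\delta_\alpha$ values, each equally often. Their sum is direct, because every component of $E^{(i)}$ can interpolate arbitrary data on $G_i$. Hence the mean over $G$ of $\dim(V_\alpha(t)\cap U_\alpha)$ is at most $\delta_\alpha(w+k_\alpha)$. Summing (3) over $\alpha$ and averaging over $G$, we obtain
$$\dim\mathcal M\ge N-w\sum_\alpha\delta_\alpha+\sum_\alpha(1-\delta_\alpha)k_\alpha.$$
Finally, $\sum_\alpha\delta_\alpha=\kappa$, $\delta_0=1$, and $1-\delta_\alpha\ge\theta$ for $\alpha\ne0$. □

THEOREM 2.2. *Let $B$ be a nondegenerate bilinear form on $\hat E$. Suppose that $\lambda_j\in\mathcal P_{2p}^*$ and $u_j,v_j\in E^*$ satisfy*
$$B(fg,f'h)=\sum_{j=1}^r\lambda_j(ff')\,u_j(g)\,v_j(h)\qquad(f,f'\in\mathcal P_p,\ \ g,h\in E).\tag{4}$$

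(i) *If $\kappa\le2\theta$, then $r\ge N$.*

(ii) *If $\kappa<2\theta$ and $r=N$, then there are $\varphi_j\in\mathcal P_p^*$ with $\lambda_j(ff')=\varphi_j(f)\varphi_j(f')$.*

*Proof.* We first remove any large group of terms that can be eliminated by a few linear conditions. This is a form of the classical substitution method; a related selection occurs in [10, Prop. 3.3].

For subspaces $W,W'\subset E$ of codimensions $w,w'$, let $J$ be the set of $j$ with $u_j|_W\ne0$ and $v_j|_{W'}\ne0$. Choose the pair $W,W'$ to minimize
$$C=|J|+\kappa(w+w').$$
Comparison with the pair $E,E$ shows that $C\le r$.

Suppose that $s$ of the functionals $u_j|_W$, $j\in J$, span a space of dimension $k$. Replacing $W$ by their common null space raises $w$ by $k$ and lowers $|J|$ by at least $s$. By minimality, $\kappa k\ge s$. Thus these functionals satisfy the hypothesis of Lemma 2.1, and so do the $v_j|_{W'}$.

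Write the symmetric form $\lambda_j(ff')$, of rank $\rho_j$, as $\sum_{k=1}^{\rho_j}\varphi_{jk}(f)\varphi_{jk}(f')$. Let $I_j$ be the span of the $\varphi_{jk}$. Write also $B=\sum_{k=1}^N\beta_k\otimes\beta_k'$, using two bases of $\hat E^*$. On $(\mathcal P_p\otimes W)\times(\mathcal P_p\otimes W')$, identity (4) reads
$$\sum_{k=1}^N(\beta_k\circ\pi)\otimes(\beta_k'\circ\pi)-\sum_{j\in J}\sum_{k=1}^{\rho_j}(\varphi_{jk}\otimes u_j)\otimes(\varphi_{jk}\otimes v_j)=0.$$
The left factors span the space $\mathcal M$ of Lemma 2.1, and the right factors span the corresponding space $\mathcal M'$ for $W'$. If a product of two matrices vanishes, the sum of their ranks is at most the inner dimension. Therefore
$$2N-\kappa(w+w')+\frac{2\theta}\kappa e\le\dim\mathcal M+\dim\mathcal M'\le N+\sum_{j\in J}\rho_j\le N+|J|+e.$$
Rearranging gives
$$r\ge C\ge N+\Big(\frac{2\theta}\kappa-1\Big)e,\tag{5}$$
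which proves (i).

Under the hypotheses of (ii), the minimum of $C$ is $N=r$. Hence the pair $E,E$ is itself a minimizer, and for this pair $J=\{1,\dots,r\}$. Applying (5) to it gives $e=0$. Thus every $\rho_j\le1$. □

LEMMA 2.3. *Let $B$ be nondegenerate. Suppose that (4) holds with $r=N$ and $\lambda_j(ff')=\varphi_j(f)\varphi_j(f')$. Then there are bases $\{\ell_j\}$ and $\{\ell_j'\}$ of $\hat E^*$ such that*
$$\ell_j(fg)=\varphi_j(f)u_j(g),\qquad\ell_j'(fh)=\varphi_j(f)v_j(h),\qquad B=\sum_j\ell_j\otimes\ell_j'.$$

*Proof.* The form $B(\pi\,\cdot,\pi\,\cdot)$ has rank $N$, and (4) writes it as a sum of $N$ products. The left and right factors must then be bases of its row and column spaces. Both of these spaces consist of the functionals $\ell\circ\pi$. □

Lemma 2.3 places no restriction on $\kappa$, and it remains valid if some $m_i=1$.

## 3. Multilevel Toeplitz matrices

By (2), the setting of §2 applies with $E^{(i)}=E_{n_i}$, $\hat E^{(i)}=E_{N_i}$, and $m_i=\lfloor n_i/2\rfloor$. A scheme for $\mathcal S(n,b)$ satisfies (4) with $B=\langle\cdot,\cdot\rangle$. We first show how to recognize the sine scheme.

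LEMMA 3.1. *Let every $b_i$ be odd, and let $\mathcal S(n,b)$ have rank $N$. Suppose that for a scheme of length $N$ there are functionals $\varphi_j$ and numbers $t_{ji}$ such that*
$$\lambda_j(ff')=\varphi_j(f)\varphi_j(f'),\qquad\lambda_j(x_iff')=t_{ji}\,\varphi_j(f)\varphi_j(f')$$
*for all $f,f'\in\mathcal P_p$ and all $i,j$. Then it is the sine scheme.*

*Proof.* Take $\ell_j,\ell_j'$ from Lemma 2.3 and regard them as column vectors. The form $\langle x_i\xi,\eta\rangle$ on $\hat E$ has the matrix $Z_i$. Since $\pi$ is onto, the hypotheses give
$$I=\sum_j\ell_j'\ell_j^T,\qquad Z_i=\sum_jt_{ji}\,\ell_j'\ell_j^T.$$
Thus the $\ell_j'$ form a basis of common eigenvectors of the symmetric matrices $Z_i$, and the $\ell_j$ are eigenvectors for the same eigenvalues. The joint eigenspaces are one-dimensional. After renumbering, $\ell_j$ and $\ell_j'$ are therefore multiples of the $j$th column $s_j$ of $S_1\otimes\cdots\otimes S_1$.

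A column of $S_1$ has no two consecutive zero entries, so $s_j|_E\ne0$. Since $\ell_j|_E=\varphi_j(1)u_j$ and $\ell_j'|_E=\varphi_j(1)v_j$, both $u_j$ and $v_j$ are nonzero multiples of $s_j|_E$. In a shortest scheme the forms $u_j\otimes v_j$ are linearly independent, for otherwise a term could be eliminated. Hence they determine the $\lambda_j$. □

THEOREM 3.2. *Let $p_i=\lfloor b_i/2\rfloor$ and $m_i=\lfloor n_i/2\rfloor$, and suppose that*
$$\prod_{i=1}^d\Big(1+\frac{p_i}{m_i}\Big)\le2-\frac2{\min_im_i}.\tag{6}$$
*Then $\mathcal S(n,b)$ has rank $N=\prod(n_i+2p_i)$, and no transform of smaller order embeds it. If the inequality is strict and every $b_i$ is odd, then the sine scheme is the only scheme of length $N$.*

*Proof.* Condition (6) forces every $m_i\ge2$. The first assertion follows from Lemma 1.1 and Theorem 2.2(i).

For the second, take a scheme of length $N$. Theorem 2.2(ii) and Lemma 2.3 give $\lambda_j(ff')=\varphi_j(f)\varphi_j(f')$, where $\varphi_j\otimes u_j$ is nonzero and factors through $\pi$.

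Fix $i$ and put $q=x_i+3$. Since $b_i=2p_i+1$, the functionals $F\mapsto\lambda_j(qF)$ are defined on $\mathcal P_{2p}$. They satisfy (4) for the form $\langle q\xi,\eta\rangle$, whose matrix $Z_i+3I$ is nonsingular. Hence also $\lambda_j(qff')=\psi_j(f)\psi_j(f')$, where $\psi_j\otimes u_j$ factors through $\pi$.

Suppose that $\varphi_j$ and $\psi_j$ were independent. Apply Lemma 2.1 with $W=E$, the single functional $u_j$, and $I_j=\operatorname{span}\{\varphi_j,\psi_j\}$. It gives $N=\dim\mathcal M\ge N+\theta/\kappa$, which is impossible. So $\psi_j$ is a multiple of $\varphi_j$, and Lemma 3.1 applies. □

In the case of uniqueness, any transform of order $N$ that embeds $\mathcal S(n,b)$ agrees with the sine transform on the embedded rows, up to the order and scaling of its columns.

## 4. One-level matrices

For $d=1$, Theorem 3.2 misses only the widest bands. These include the full matrices considered in [4], and we reach them with the Koszul flattening of [9]. Throughout this section $p=\lfloor b/2\rfloor$ and $N=n+2p$.

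### 4.1. The least order

Let $k+l=b$. Identify $\Lambda^{k+1}\mathcal P_b$ with the alternating polynomials in $x_0,\dots,x_k$ of degree at most $b$ in each variable. Contraction $\iota_\lambda$ by a functional $\lambda$ amounts, up to a constant, to applying $\lambda$ in the variable $x_0$. Given a scheme with nonzero terms, define
$$K(\omega\otimes g,\ \omega'\otimes h)=\sum_j(\iota_{\lambda_j}\omega\wedge\omega')\,u_j(g)\,v_j(h)$$
for $\omega\in\Lambda^{k+1}\mathcal P_b$ and $\omega'\in\Lambda^{l+1}\mathcal P_b$. The values lie in $\Lambda^{b+1}\mathcal P_b\cong\mathbb C$. The form $K$ depends linearly on the trilinear form (1), and not on the particular scheme.

If $\lambda(f)=1$, then $\iota_\lambda\omega\wedge\omega'=\iota_\lambda\omega\wedge f\wedge\iota_\lambda\omega'$. This is a nondegenerate pairing of $\iota_\lambda\omega\in\Lambda^k\ker\lambda$ with $\iota_\lambda\omega'\in\Lambda^l\ker\lambda$, and both spaces have dimension $\binom bk$. Hence $K$ is a nondegenerate pairing composed with the two maps
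$$\mu(\omega\otimes g)=\big(u_j(g)\,\iota_{\lambda_j}\omega\big)_j,\qquad\nu(\omega'\otimes h)=\big(v_j(h)\,\iota_{\lambda_j}\omega'\big)_j.$$
It follows that
$$\operatorname{rank}K\le r\binom bk.\tag{7}$$
Equality holds exactly when $\mu$ and $\nu$ are onto. In that case the left null space of $K$ is $\ker\mu$.

To compute $K$ we use Gaussian quadrature. The rule for $L_\pm$ on a set $\Gamma_\pm$ of $m_\pm+p$ nodes has positive weights $\gamma_t$ and is exact to degree $2m_\pm+2p-1$. Thus
$$L_\pm(Fgh)=\sum_{t\in\Gamma_\pm}\gamma_tF(t)g(t)h(t)\qquad(F\in\mathcal P_b,\ \ g,h\in\mathcal P_{m_\pm-1}).\tag{8}$$
By (2) this is a scheme of length $N$, and $K$ splits into two blocks.

LEMMA 4.1. *Let $\Gamma$ consist of $m+l$ points, and let*
$$\mu:\Lambda^{k+1}\mathcal P_b\otimes\mathcal P_{m-1}\to\bigoplus_{t\in\Gamma}\Lambda^k\ker(\mathrm{ev}_t)$$
*send $\xi(x_0,\dots,x_k;x)$ to $(\xi(t,x_1,\dots,x_k;t))_t$. Its kernel consists of the $\xi$ divisible by $\prod_{i=0}^k(x-x_i)$. It is injective if $m\le k+1$. It is onto if $m\ge k+1$, and then remains onto when points are removed from $\Gamma$.*

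*Proof.* Write $\xi=\Delta s$, where $\Delta$ is the Vandermonde determinant in $x_0,\dots,x_k$. Then $s$ is symmetric in these variables and has degree at most $l$ in each. The polynomial $s(t,x_1,\dots,x_k;t)$ has degree less than $m+l$ in $t$, so it vanishes on $\Gamma$ only if it vanishes identically. By symmetry this gives the stated kernel, whose dimension is $\max\{m-k-1,0\}\binom b{k+1}$. For $m\ge k+1$ the rank of $\mu$ is therefore
$$m\binom{b+1}{k+1}-(m-k-1)\binom b{k+1}=(m+l)\binom bk,$$
which is the dimension of the target. □

THEOREM 4.2. *For $n\ge2$ and $0\le b\le n-1$, the rank of $\mathcal S(n,b)$ is*
$$\min\{n+2\lfloor b/2\rfloor,\ 2n-2\}.$$
*This is also its border rank; that is, the product is not a limit of shorter schemes. A real orthogonal transform of this order embeds $\mathcal S(n,b)$.*

*Proof.* The order $n+2p$ is attained in Lemma 1.1. The order $2n-2$ is attained by the familiar symmetric circulant with first row $(a_0,\dots,a_{n-1},a_{n-2},\dots,a_1)$, which the real Hartley transform diagonalizes.

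For the lower bound we may assume that $b=2p$. Take $k=l=p$. Inequality (7) persists in the limit, so it bounds the border rank as well.

If $n\ge2p+2$, then $m_\pm\ge p+1$. By Lemma 4.1 both maps belonging to (8) are onto. Hence $\operatorname{rank}K=N\binom{2p}p$ and $r\ge N$.

The only other case is $n=2p+1$ with $p\ge1$. The block with $m_+=p+1$ has rank $(2p+1)\binom{2p}p$, as before. In the block with $m_-=p$ both maps are injective. By Sylvester's inequality its rank is at least
$$2p\binom{2p+1}{p+1}-2p\binom{2p}p=\frac{2p^2}{p+1}\binom{2p}p>(2p-2)\binom{2p}p.$$
Thus $r>4p-1$, that is, $r\ge2n-2$. □

*Remark.* The embedding of [4] is therefore shortest for even $n$ and one too long for odd $n\ge3$. In the latter case $1+p/m_-=2$, so the right-hand side of (6) cannot be replaced by $2$.

### 4.2. Odd half-bandwidth

THEOREM 4.3. *Let $b$ be odd, with $3\le b\le n-1$. The sine scheme is the only shortest scheme for $\mathcal S(n,b)$ if and only if $n\ge b+3$.*

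*Proof.* Here $b=2p+1$, and the rank is $N$ by Theorem 4.2.

If $n\le b+2$, then $m_-=p+1\ge2$. Choose any $2m_--1=m_-+p$ nodes, with Lagrange polynomials $l_t$. Then
$$L_-(Fgh)=\sum_tL_-(Fl_t)\,g(t)h(t).$$
Using this in place of the second block of (8) gives infinitely many schemes of length $N$.

Now let $n\ge b+3$, so that $m_\pm\ge p+2$. Take $k=p$ and $l=p+1$. Lemma 4.1, applied once as stated and once with $k$ and $l$ interchanged, shows that both maps belonging to (8) are onto. Thus equality holds in (7) for every scheme of length $N$, and all such schemes have the same $\ker\mu$.

Fix a term $\lambda\otimes u\otimes v$ of such a scheme. Choose a summand of (2) on which $u\ne0$, and identify it with $\mathcal P_{m-1}$. For $f\in\mathcal P_p$ and $h\in\mathcal P_{m-p-2}$, the polynomial
$$\xi=\Delta(x_0,\dots,x_p)\,h(x)\prod_{i=0}^p(x-x_i)f(x_i)$$
lies in $\ker\mu$. Applying $\lambda$ in $x_0$ and $u$ in $x$ must therefore give zero. With $q(x)=\prod_{i=1}^p(x-x_i)$, this says that
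$$\lambda(qf)\,u(xqh)-\lambda(xqf)\,u(qh)=0.\tag{9}$$
By continuity and scaling, (9) holds for all $q\in\mathcal P_p$.

Put $a(F)=(\lambda(F),\lambda(xF))$ for $F\in\mathcal P_{2p}$. The products $qh$ and $xqh$ span $\mathcal P_{m-1}$. So for generic $q$ there is an $h$ with $(u(qh),u(xqh))\ne0$, and (9) shows that $a(qf)$ and $a(qf')$ are parallel for all $f,f'$. The roles of $q$ and $f$ in $a(qf)$ are symmetric. For generic choices, $a(qf)$ and $a(q'f')$ are thus both parallel to the nonzero vector $a(qf')$. Hence the linear map $a$ has rank one.

It follows that either $\lambda(xF)=t\lambda(F)$ on $\mathcal P_{2p}$ for some $t$, or $\lambda$ vanishes on $\mathcal P_{2p}$. In the first case $\lambda$ is a multiple of evaluation at $t$. The second case cannot occur for any term, because (4) would then express a form of rank $N$ as a sum of fewer than $N$ forms of rank one. Lemma 3.1 now applies. □

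### 4.3. Even half-bandwidth

For even $b$ the boundary conditions can be varied. We show that, for $n\ge b+6$, this is the only freedom among embeddings that send $I$ to a nonsingular matrix.

THEOREM 4.4. *Let $b=2p\ge2$ and $n\ge b+6$. The schemes of length $N$ in which every $\lambda_j(I)\ne0$ are exactly those given by the embeddings $\hat A=F(X)$, where $X$ is a diagonalizable matrix of order $N$ that agrees with $\zeta$ outside its four corner entries.*

*Proof.* A walk that begins and ends in the central block and uses a corner entry has at least $2p+1$ steps. As in Lemma 1.1, every such $X$ gives an embedding.

Conversely, take a scheme and scale it so that $\lambda_j(I)=1$. Since $\lfloor n/2\rfloor\ge p+3$, we have $\kappa<2\theta$. Theorem 2.2(ii) and Lemma 2.3 give $\varphi_j,\ell_j,\ell_j'$, and we may take $\varphi_j(1)=1$. Then $u_j=\ell_j|_{E_n}$.

Put $t_j=\varphi_j(x)$. For $g\in E_{n-2}$ we have $u_j(xg)=\ell_j(x\cdot g)=t_ju_j(g)$. Hence
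$$\ell_j\big(f\,(x-t_j)g\big)=\varphi_j(f)\,u_j\big((x-t_j)g\big)=0\qquad(f\in\mathcal P_p).$$
The products $fg$ span $E_{N-2}$, so $\ell_j(x\xi)=t_j\ell_j(\xi)$ for $\xi\in E_{N-2}$. The same holds for $\ell_j'$. In particular $\varphi_j(f)=f(t_j)$, and so $\lambda_j$ is evaluation at $t_j$.

Let $X=\sum_jt_j\ell_j'\ell_j^T$. Since $\sum_j\ell_j'\ell_j^T=I$, this matrix is diagonalizable and yields the given scheme. Moreover, $X\xi=X^T\xi=x\xi$ for $\xi\in E_{N-2}$. Thus $X$ agrees with $\zeta$ in all interior columns and all interior rows. □

This family includes the algebras with modified diagonal corners studied in [5]. The choice $X_{11}=X_{NN}=1$ gives a cosine algebra from the appendix of [4]. The choices $X_{1N}=X_{N1}=\pm1$ give circulant and skew-circulant embeddings.

## 5. Examples

Table 1 lists some multilevel classes that satisfy (6) strictly. For comparison, Strassen's inequality [13] bounds the rank below by the order of the matrices plus $\frac12\operatorname{rank}(AA'-A'A)$, for $A,A'$ in the class. In these examples the commutator has at least $\prod(n_i-2b_i)$ zero rows. The fourth column gives the resulting ceiling on that bound.

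TABLE 1

| $n$ | $b$ | Order of $A$ | Ceiling on commutator bound | Rank |
|---|---|---|---|---|
| $(10,10)$ | $(2,2)$ | 100 | 132 | 144 |
| $(256,256)$ | $(101,101)$ | 65,536 | 96,846 | 126,736 |
| $(64,64,64)$ | $(15,15,15)$ | 262,144 | 373,564 | 474,552 |

In the last two rows the sine scheme is the only shortest one.

The rank counts the order of the transform, or equivalently the multiplications of data by data. It does not count the operations inside a fast transform, so a slightly longer embedding may still run faster. For $d\ge2$ we have not determined the border rank, nor the rank when (6) fails.

## 6. Appendix. Other diagonal spaces

Theorem 2.2 also applies with one polynomial component in each level.

COROLLARY 6.1. *Consider all $d$-level Toeplitz matrices $(a_{k-l})$, not necessarily symmetric, with orders $n_i$ and with $a_\alpha=0$ unless every $|\alpha_i|\le b_i$. If*
$$\prod_i(1+b_i/n_i)\le2-2/\min_in_i,$$
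*then this class has rank $\prod(n_i+b_i)$, the order of its circulant embedding.*

*Proof.* The circulant embedding gives the upper bound. Index the entries from zero, write $\mathbf 1=(1,\dots,1)$, and put
$$F=\sum a_\alpha x^{\alpha+b},\qquad g=\sum g_lx^l,\qquad\tilde h=\sum h_kx^{n-\mathbf 1-k}.$$
Then $h^TAg$ is the coefficient of $x^{n+b-\mathbf 1}$ in $Fg\tilde h$. Taking this coefficient of a product defines a nondegenerate form on $\mathcal P_{n+b-\mathbf 1}$. Apply Theorem 2.2(i) with $m_i=n_i$ and $p_i=b_i$. □

COROLLARY 6.2. *Let $\omega$ be a product of $d$ positive measures on $\mathbb R$, each with infinite support and finite moments. If the integers $m_i\ge2$ and $p_i\ge0$ satisfy (6), then the trilinear form $\int Fgh\,d\omega$ on $\mathcal P_{2p}\times\mathcal P_{m-\mathbf 1}\times\mathcal P_{m-\mathbf 1}$ has rank $\prod(m_i+p_i)$.*

*Proof.* The product Gauss rule has this length. The form $\int\xi\eta\,d\omega$ is nondegenerate on $\mathcal P_{m+p-\mathbf 1}$, so Theorem 2.2(i) gives the lower bound. □
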